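# Marginal-Conditioned Bridges Cannot Truncate: A Sharp Cube Law for Flow Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-conditioned bridge (MCB) sampler of Azangulov and Zhang draws a clean sequence from the token marginals of a Flow Language Model at every step. Nucleus truncation, top-$k$ and greedy decoding can be applied to these draws. We ask which sequences such rules remove from the output, and show that they remove none. With exact marginals and in the many-step limit, the output law $Q$ satisfies
$$Q(w)\ge \nu(w)^3$$
for every data law $\nu$, every sequence $w$ and every sharpening rule, including greedy decoding at every step. The exponent $3$ is optimal. For nucleus threshold $p$ the optimal exponent is $\min\{3,\,2/p-1\}$, and we give a formula for general rules. The effect sets in quickly. On a randomly shifted grid, a number of steps logarithmic in the sequence length $L$ gives exponents arbitrarily close to these values. For greedy decoding, no grid with $o(\log L)$ steps gives a bounded exponent.

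## 1 Introduction

Truncation is a standard part of autoregressive text generation. Nucleus sampling [8] discards the unlikely tail of each next-token distribution, so any text containing a discarded token has probability zero. Greedy decoding discards every text but one.

Flow Language Models (FLMs) generate all positions together by denoising one-hot sequences [11]. Azangulov and Zhang [2] observe that an FLM denoiser returns a posterior marginal at each position. Their MCB sampler draws an endpoint from these marginals and follows the Ornstein–Uhlenbeck (OU) bridge towards it for one step. They apply temperature scaling and nucleus truncation to the endpoint draws, and report a better tradeoff between quality and diversity.

An endpoint, however, only sets the direction of one step. Bridge noise can bring a discarded token back into the nucleus. On the other hand, the truncation is repeated at every step and at every position, and the positions interact. This raises a question: **how far can a decoding rule inside the MCB sampler push down the probability of a sequence?**

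We answer it exactly, in terms of a quantity that depends on the rule alone. Our contributions are:

1. We attach an explicit exponent $\alpha(\varphi)$ to each decoding rule $\varphi$, and prove $Q(w)\ge\nu(w)^{\alpha(\varphi)}$ in the many-step limit. The exponent is at most $3$ for all sharpening rules, whatever the length, the vocabulary or the dependence between tokens.
2. We prove that $\alpha(\varphi)$ is optimal for greedy decoding, nucleus sampling and every continuous rule. It equals $3$ for greedy decoding and $21/19\approx1.105$ for the threshold $p=0.95$ used in [2].
3. We approach the optimal greedy and nucleus exponents with logarithmically many steps. For greedy decoding we show that this many steps are necessary.

## 2 Related Work

**Truncation in autoregressive models.** Hewitt et al. [7] interpret truncation as an estimate of the support of the data law. Garces Arias et al. [6] study the human token choices that it excludes. Both concern samplers in which a discarded token cannot return.

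**Decoding controls for continuous language models.** Besides [2], the closest work is the following. Diffusion-LM [12] clamps the denoiser to the nearest token at each step, and Buzzard [3] measures the resulting loss of diversity. Deschenaux and Gulcehre [5] use top-$k$ and top-$1$ velocities in a flow on the sphere. Oba et al. [13] show that tempering the posterior is inconsistent with untempered dynamics, and propose corrected flows. We know of no earlier bound on how much these operations can suppress a sequence.

**Likelihood and discretization bounds.** We work in stochastic localization coordinates [14]. The pointwise I-MMSE identity writes $-\log\nu(w)$ as an integrated denoising error [10]. Together with the usual variational bound [9] and our Proposition 1, it yields the exponent $4$ for greedy decoding (see Proposition 5). Reaching $3$ requires a different comparison process. Bounds in terms of entropy [1] or dual total correlation [4] control an average error of the unmodified sampler. They do not address individual sequences under truncation. Randomizing the evaluation times is a known device, used for example in [9, 15].

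## 3 Background

### 3.1 Flow Language Models

Let $\mathcal V$ be a vocabulary of size $V\ge2$, let $\Delta$ be its probability simplex with vertices $e_v$, and let $\nu$ be a law on $\mathcal V^L$. Write $x(w)\in\mathbb R^{LV}$ for the one-hot encoding of $w$, $d(\cdot,\cdot)$ for the Hamming distance, and $|\cdot|$ for the Euclidean norm.

The forward process of [2] satisfies $X_u\mid X_0\sim\mathcal N(e^{-u}X_0,(1-e^{-2u})I)$. Put
$$s=\frac1{e^{2u}-1},\qquad Y_s=\frac{X_u}{2\sinh u}.$$
Then $Y_s\mid X_0\sim\mathcal N(sX_0,sI)$. All one-hot sequences have the same norm, so the posterior and its mean do not depend on $s$:
$$\rho_w(y)=\frac{\nu(w)e^{\langle x(w),y\rangle}}{\sum_{w'}\nu(w')e^{\langle x(w'),y\rangle}},\qquad m(y)=\sum_w\rho_w(y)\,x(w).$$
The block $m_\ell(y)\in\Delta$ is the posterior marginal at position $\ell$.

### 3.2 OU bridges

The OU bridge from level $u$ to level $u'<u$ with endpoint $x_0$ is
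$$\mathcal N\Big(\tfrac{\sinh(u-u')}{\sinh u}x_0+\tfrac{\sinh u'}{\sinh u}X_u,\ \tfrac{2\sinh u'\sinh(u-u')}{\sinh u}I\Big).$$
Divide by $2\sinh u'$ and use $s=(\coth u-1)/2$. The step becomes
$$Y_{s'}\sim\mathcal N\big(Y_s+(s'-s)x_0,\ (s'-s)I\big).$$
Pure noise corresponds to $s=0$, $Y_0=0$. The last bridge step, to $u'=0$, returns the endpoint itself.

## 4 Main Results

**Assumption (exact marginals).** As in the analysis of [2], the model returns $m(y)$. Proposition 5 drops this assumption.

### 4.1 The sampler with a decoding rule

A *decoding rule* is a Borel map $\varphi:\Delta\to\Delta$ that fixes the vertices and has finite *distortion*
$$c(\varphi):=\sup_{v,\ m\ne e_v}\frac{|e_v-\varphi(m)|}{|e_v-m|}.$$
Its *exponent* is
$$\alpha(\varphi):=\sup_{v,\ m\ne e_v}a_\varphi(v,m),\qquad a_\varphi(v,m):=\frac{2\langle e_v-m,\ e_v-\varphi(m)\rangle}{|e_v-m|^2}-1 .$$

We call $\varphi$ *sharpening* if, for each $m$, there are an ordering $m_{(1)}\ge\dots\ge m_{(V)}$ and weights $\omega_1\ge\dots\ge\omega_V\ge0$ with $\varphi(m)_{(i)}=\omega_i m_{(i)}$. This covers temperatures $\tau\le1$, nucleus sampling, top-$k$, min-$p$, greedy decoding and their compositions.

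Fix a grid $\mathcal G=\{0=s_0<\dots<s_n=S\}$ with steps $h_k=s_{k+1}-s_k$. At time $s_k$ the sampler draws a one-hot endpoint $\hat X_k$ whose tokens are independent with laws $\varphi(m_\ell(Y_{s_k}))$. For $k<n$ it then draws
$$Y_{s_{k+1}}\sim\mathcal N(Y_{s_k}+h_k\hat X_k,\ h_kI).$$
It outputs $\hat X_n$, having used $K=n+1$ model evaluations. Write $Q_{\mathcal G}$ for the output law. Appendix A gives pseudo-code.

### 4.2 Theoretical Analysis

We first compute the exponents of the standard rules. We then show that the exponent governs the many-step limit, and finally determine how many steps are needed.

**Proposition 1 (Exponents of the standard rules).**

1. Every decoding rule has $c\ge1$ and $1\le\alpha\le2c-1$.
2. Every sharpening rule has $c\le2$, and hence $\alpha\le3$.
3. Greedy decoding has $c=2$ and $\alpha=3$. Nucleus sampling with threshold $p$ has $c=\min\{2,1/p\}$ and $\alpha=\min\{3,2/p-1\}$. For both rules, the supremum defining $\alpha$ is approached along continuity points of $\varphi$.

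The proof is in Appendix B.1.

**Theorem 2 (The cube law and its optimality).** Let $\varphi$ be a decoding rule.

1. The limit $Q:=\lim_{S\to\infty}\lim_{\max_k h_k\to0}Q_{\mathcal G}$ exists and has the same support as $\nu$.
2. For every $w$,
$$Q(w)\ge\nu(w)^{\alpha(\varphi)}.$$
3. If $\varphi$ is continuous at $\mu\neq e_v$ and $\beta<a_\varphi(v,\mu)$, then
$$\inf_{L,\ \nu,\ w\in\operatorname{supp}\nu}\ \frac{Q(w)}{\nu(w)^\beta}=0 .$$

The proof is in Appendices B.2–B.4.

Thus $\alpha(\varphi)$ is the optimal exponent for greedy decoding, for nucleus sampling and for every continuous rule, such as temperature scaling. A constant prefactor cannot compensate for a smaller exponent.

For finitely many steps, the horizon $S$ must be long enough to overcome the prior odds against $w$. Call $w\in\operatorname{supp}\nu$ *$\Gamma$-accessible*, for $\Gamma\ge0$, if
$$\nu(w')\le e^{\Gamma d(w,w')}\nu(w)\quad\text{for all }w'.$$
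This always holds with $\Gamma=\log(1/\nu(w))$. It holds with $\Gamma=0$ when $\nu$ is uniform on an arbitrary set. It holds with $\Gamma=\log(1/\theta)$ when every token has conditional probability at least $\theta$ given the others.

Given $c\ge c(\varphi)$, $\Gamma\ge0$ and $\varepsilon\in(0,1/2]$, set
$$S=2\Gamma+4\log\frac{12cL^2V}{\varepsilon^2},\qquad t_j=\log\frac{\varepsilon}{(2c-1)L}+\varepsilon(j-U)\quad(j\ge0),\tag{1}$$
where $U$ is uniform on $[0,1]$. Let $\psi(t)=\log(1+e^t)$. The *shifted grid* consists of $0$, $S$, and the points $\psi(t_j)$ that lie below $S$.

**Theorem 3 (Logarithmically many steps suffice).** The shifted grid has $K=O\big(\varepsilon^{-1}(\Gamma+\log(cLV/\varepsilon))\big)$. For every $\nu$ and every $\Gamma$-accessible $w$,
$$\mathbb E_U\Big[\log\frac1{Q_{\mathcal G}(w)}\Big]\le e^{5c\varepsilon}(2c-1)\log\frac1{\nu(w)}+\varepsilon.\tag{2}$$
For greedy decoding, with $c=2$, the same bound holds with $\psi(t)=e^t$, and then $K\le4+\varepsilon^{-1}\log(3LS/\varepsilon)$.

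The proof is in Appendix B.5.

By Jensen's inequality, the randomized sampler outputs $w$ with probability at least $e^{-\varepsilon}\nu(w)^{e^{5c\varepsilon}(2c-1)}$. For greedy and nucleus decoding, $2c(\varphi)-1$ is the optimal exponent of Theorem 2. For greedy decoding and fixed $V$ and $\varepsilon$, a total of $O(\log L)$ steps covers every sequence with $\nu(w)\ge e^{-\mathrm{poly}(L)}$.

**Theorem 4 (Logarithmically many steps are necessary).** For every $L$ there are a law $\nu$ and a $1$-accessible sequence $w$, with $\nu(w)\to0$ as $L\to\infty$, such that greedy decoding satisfies
$$Q_{\mathcal G}(w)\le\nu(w)^{L^{1/(4K)}/23\,-\,1}$$
on every grid with at most $K$ evaluations. The same bound therefore holds for random grids.

The proof is in Appendix B.6.

The usual variational argument gives a weaker bound that applies to any trained network.

**Proposition 5 (Learned marginals).** Run the sampler on the shifted grid with an arbitrary Borel denoiser $\hat m(s,y)\in\Delta^L$. Fix $w$, put $x=x(w)$, and let $B$ be a Brownian motion. Define
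$$\mathcal L(w)=\tfrac12\int_0^S\mathbb E|x-\hat m(s,sx+B_s)|^2\,ds .$$
Let $\delta<1$ be the probability that the final draw, made at $Y_S=Sx+B_S$, differs from $w$. Then
$$(1-\delta)\,\mathbb E_U\Big[\log\frac1{Q_{\mathcal G}(w)}\Big]\le c^2e^{3\varepsilon}\big(\mathcal L(w)+\varepsilon\big)+\log2 .$$

The proof is in Appendix B.7.

The mechanism behind these results is geometric. Under exact sampling, the posterior probability $\rho_w$ is a martingale. A sharpening rule moves each marginal by at most its distance to the nearest vertex. The drift that this adds to $\rho_w$ is therefore controlled by the quadratic variation of $\rho_w$, and cubing supplies enough convexity to cancel it.

Theorem 3 does not need the sampler to be close to its limit. We compare it with a process of drift $m+c\,(x(w)-m)$, which overshoots the target sequence. The usual comparison process has drift $x(w)$ and gives $c^2$ in place of $2c-1$.

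## 5 Examples

**One binary token.** Let $L=1$ and $V=2$, and give the rarer token probability $\theta<1/2$. In the many-step limit of greedy decoding, its log-odds satisfy $dR=\operatorname{sign}(R)\,ds+\sqrt2\,dW$. The scale function has derivative $e^{-|R|}$, so the token is output with probability $\theta/(2(1-\theta))$. Greedy decoding at every step does not even halve its probability.

**Perplexity.** By Theorem 2, the perplexity of $Q$ on any test set is at most that of $\nu$ raised to the power $\alpha$. In the autoregressive case, one discarded token makes it infinite.

| Rule | Optimal exponent |
|---|---|
| Unmodified marginals | $1$ |
| Nucleus, $p=0.95$ | $21/19$ |
| Nucleus, $p=0.8$ | $3/2$ |
| Nucleus, $p\le 1/2$ | $3$ |
| Greedy | $3$ |

## 6 Conclusion and Limitations

In the many-step limit, sharpening the endpoints of the MCB sampler reweights the data law but leaves its support intact. It can at most triple the negative log-probability of a sequence. For greedy decoding, the transition to a bounded exponent occurs at $\Theta(\log L)$ steps.

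**Limitations.** The bounds concern whole sequences, and they do not imply that $Q$ is close to $\nu$ or has high entropy. The optimal exponents assume exact marginals. Our proof of Theorem 3 needs the random shift, and its constants are not tuned to practical step counts. For temperature scaling, its exponent $2c-1$ may exceed $\alpha$. The arguments use the bridge noise and do not cover ODE samplers.

## References

[1] A. Aghapour, E. Bayraktar, Z. Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943.

[2] I. Azangulov, L. Zhang. Sampling from flow language models via marginal-conditioned bridges. arXiv:2605.13681.

[3] Z. Buzzard. Understanding the quality-diversity trade-off in diffusion language models. arXiv:2503.10683.

[4] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

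[5] J. Deschenaux, C. Gulcehre. Language modeling with hyperspherical flows. arXiv:2605.11125.

[6] E. Garces Arias, N. Sapargali, C. Heumann, M. Aßenmacher. The truncation blind spot. arXiv:2603.18482.

[7] J. Hewitt, C. Manning, P. Liang. Truncation sampling as language model desmoothing. Findings of EMNLP, 2022.

[8] A. Holtzman et al. The curious case of neural text degeneration. ICLR, 2020.

[9] D. Kingma, T. Salimans, B. Poole, J. Ho. Variational diffusion models. NeurIPS, 2021.

[10] X. Kong, R. Brekelmans, G. Ver Steeg. Information-theoretic diffusion. arXiv:2302.03792.

[11] C. Lee et al. One-step language modeling via continuous denoising. 2026.

[12] X. L. Li et al. Diffusion-LM improves controllable text generation. NeurIPS, 2022.

[13] D. Oba, H. Furuta, N. Okazaki. BCT: Bayes-consistent tempering for flow language models. arXiv:2610.27641.

[14] A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.

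[15] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

## Appendix A: Pseudo-Code

**Algorithm 1** (MCB sampling on the shifted grid).

1. Draw $U$ and form the grid $s_0<\dots<s_n$ from (1). Set $y=0$.
2. For $k=0,\dots,n$:
   - Evaluate $m(y)$, and draw $w_\ell\sim\varphi(m_\ell(y))$ independently over $\ell$.
   - If $k<n$, set $y\leftarrow y+h_kx(w)+\sqrt{h_k}\,Z$ with a fresh $Z\sim\mathcal N(0,I)$.
3. Return $w$.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

*Part 1.* Taking $m=e_u$ with $u\ne v$ gives $c\ge1$ and $\alpha\ge1$. Cauchy–Schwarz gives $\alpha\le2c-1$.

*Part 2.* Let $m^k$ be the renormalized restriction of $m$ to its top $k$ entries, and let $P_k$ be their mass. With $\omega_{V+1}=0$,
$$\varphi(m)=\sum_k(\omega_k-\omega_{k+1})P_k\,m^k,$$
which is a convex combination. For each $k$,
$$|m^k-m|^2=(1-P_k)^2|m^k|^2+\sum_{i>k}m_{(i)}^2\le(1-m_{(1)})^2+\sum_{i>1}m_{(i)}^2=\min_v|e_v-m|^2 .$$
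Hence $|\varphi(m)-m|\le|e_v-m|$ for every $v$, and the triangle inequality gives $c\le2$.

*Part 3.* Nucleus sampling satisfies $\varphi(m)_u\le m_u/p$ for all $u$. Summing over $u\neq v$ gives $1-\varphi(m)_v\le(1-m_v)/p$. Comparing coordinates, $c\le1/p$. The case $p=1$ is the identity.

For $p<1$, take $m=(q,1-q,0,\dots,0)$ with $\max\{p,1/2\}<q<1$. Then $\varphi\equiv e_1$ near $m$ and $e_2-m=q(e_2-e_1)$, so $a_\varphi(2,m)=2/q-1$. Let $q\downarrow\max\{p,1/2\}$ and use parts 1 and 2. For greedy decoding, let $q\downarrow1/2$. ∎

### B.2 Two lemmas

We use Girsanov's theorem in the following form. For a bounded, progressively measurable drift functional $g$, the equation $dY=g_s\,ds+dB$, $Y_0=0$, has a unique weak solution. Its law $P^g$ on $[0,S]$ is equivalent to Wiener measure, and
$$\mathrm{KL}(P^g\Vert P^{g'})=\tfrac12\,\mathbb E^g\int_0^S|g_s-g'_s|^2\,ds.\tag{3}$$
Write $b(y)=(\varphi(m_\ell(y)))_{\ell\le L}$.

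**Lemma 6 (Posterior dynamics).** Let $dY=g_s\,ds+dB$ and $\nu(w)>0$. Put $z=x(w)-m(Y)$. For $\gamma>0$,
$$d\log\rho_w=\big(\langle z,g-m\rangle-\tfrac12|z|^2\big)ds+\langle z,dB\rangle,$$
$$d\rho_w^\gamma=\gamma\rho_w^\gamma\Big[\big(\langle z,g-m\rangle+\tfrac{\gamma-1}2|z|^2\big)ds+\langle z,dB\rangle\Big].$$
If $g=b(Y)$, the two terms in round brackets are $\sum_\ell F_0(w_\ell,m_\ell)$ and $\sum_\ell F_\gamma(w_\ell,m_\ell)$, where
$$F_\gamma(v,m):=\tfrac12\big(\gamma-a_\varphi(v,m)\big)|e_v-m|^2,\qquad F_\gamma(v,e_v):=0.\tag{4}$$

*Proof.* The gradient of $\log\rho_w$ is $z$. Its Laplacian is minus the trace of the posterior covariance, namely $|m|^2-|x(w)|^2=-2\langle z,m\rangle-|z|^2$. Itô's formula gives both equations. For (4), note that
$$\langle e_v-m,\varphi(m)-m\rangle=\tfrac12\big(1-a_\varphi(v,m)\big)|e_v-m|^2.\qquad∎$$

The next lemma is the bridge interpolation of [2, Appendix B.3], with a decoding rule inserted.

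**Lemma 7 (Interpolated sampler).** Interpolate the sampler by $dY=\hat X_k\,ds+dB$ on $[s_k,s_{k+1})$. The law of $Y$ is $P^{\bar b}$, where $\bar b_s\in\Delta^L$ is given by
$$(\bar b_s)_{\ell,u}\propto b(Y_{s_k})_{\ell,u}\exp\big((Y_s-Y_{s_k})_{\ell,u}\big).$$

*Proof.* Given the path up to $s_k$, its continuation to time $s$ has density
$$\prod_\ell\sum_u b(Y_{s_k})_{\ell,u}\exp\big((Y_s-Y_{s_k})_{\ell,u}-\tfrac12(s-s_k)\big)$$
with respect to Brownian motion. By Itô's formula, this is the stochastic exponential of $\int\langle\bar b,dY\rangle$. ∎

### B.3 Proof of Theorem 2, parts 1 and 2

Let $Y$ solve $dY=b(Y)\,ds+dB$, and write $c=c(\varphi)$.

**Step 1: the posterior converges to a point mass.** Let $N=|\operatorname{supp}\nu|$ and $\eta=1/(6c)$. For distinct $w,w'$ in the support, put
$$R_{w'}=\log(\rho_{w'}/\rho_w)=\text{const}+\langle x(w')-x(w),Y\rangle.$$
If all $R_{w'}\le-\log(N/\eta)$, then $1-\rho_w\le\eta$. Hence $1-b_{\ell,w_\ell}\le\sqrt2c\eta<1/4$ for every $\ell$, and every $R_{w'}$ has drift at most $-1/2$.

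Choose $A_0$ so that, with probability at least $1/2$,
$$\langle x(w')-x(w),B_t\rangle\le A_0+t/4\quad\text{for all }t,w,w'.$$
Suppose that at some time all $R_{w'}<-A_0-\log(N/\eta)$. If the subsequent Brownian increments satisfy the displayed bound, then all $R_{w'}$ stay below $-\log(N/\eta)$ and tend to $-\infty$.

At any time $s$, let $w$ be a posterior mode, so that all $R_{w'}\le0$. The drift of $R_{w'}$ is always at most $L$. The preceding situation therefore occurs at time $s+1$ if
$$\langle x(w')-x(w),B_{s+1}-B_s\rangle<-L-A_0-\log(N/\eta)\quad\text{for all }w'\neq w.$$
These inequalities define an open set containing all large multiples of $x(w)$, so they hold with positive probability. The conditional probability of convergence to a point mass is thus bounded below, uniformly in $s$. By Lévy's zero–one law, $\rho(Y_s)\to\delta_W$ almost surely for a random $W\in\operatorname{supp}\nu$.

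**Step 2: the sampler converges to the law of $W$.** Fix $S$ and $s\in(0,S)$, let $s_k$ be the last grid point not exceeding $s$, and let the mesh tend to zero. We claim that $\bar b_s-b(Y_s)\to0$ in probability under Wiener measure.

By Lemma 7 and path continuity, $\bar b_s-b(Y_{s_k})\to0$. Also $b(Y_{s_k})-b(Y_s)\to0$ in $L^1$. To see this, approximate $b$ in $L^1(\mathcal N(0,sI))$ by a bounded continuous function, and use that $\mathcal N(0,s_kI)\to\mathcal N(0,sI)$ in total variation. This proves the claim.

By absolute continuity, the claim also holds under $P^b$. Bounded convergence in (3) gives $\mathrm{KL}(P^b\Vert P^{\bar b})\to0$. By Pinsker's inequality,
$$Q_{\mathcal G}(w)\to\mathbb E\prod_\ell b(Y_S)_{\ell,w_\ell}.$$
Since $\varphi$ is continuous at the vertices, the right side tends to $\mathbb P(W=w)$ as $S\to\infty$. So $Q$ is the law of $W$.

**Step 3: the lower bound.** By (4), $F_\alpha\ge0$ for $\alpha=\alpha(\varphi)$. For $w\in\operatorname{supp}\nu$, the process $\rho_w^\alpha$ is therefore a bounded submartingale. It starts at $\nu(w)^\alpha$ and converges to $\mathbf 1\{W=w\}$. Hence $Q(w)\ge\nu(w)^\alpha$. Together with Step 1, this also shows that the supports agree. ∎

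### B.4 Proof of Theorem 2, part 3

If $\beta<1$, take $\nu$ uniform on $\mathcal V^L$. Some $w$ has $Q(w)\le V^{-L}$, and we let $L\to\infty$. So assume $1\le\beta<\gamma<a_\varphi(v,\mu)$. Then $\mu$ is not a vertex. We hide $w$ among many competitors whose marginals stay near $\mu$ for a long time.

**Step 1: construction.** Put $c=c(\varphi)$ and $\kappa=\frac12\min\{1-|\mu|^2,\,1-\mu_v\}>0$. The function $F_\gamma(v,\cdot)$ is bounded, and it is continuous and negative at $\mu$. So there are $\lambda\in(0,\kappa^2/16]$ and $C>0$ with
$$F_\gamma(v,m)\le-2\lambda+C|m-\mu|^2\quad\text{for all }m\in\Delta.$$
Fix $r\in(0,1/2)$ with $3Cr\le\lambda$ and $2(c+1)r\le\kappa^2/16$.

Let $w^0=(v,\dots,v)$, and draw $w^1,\dots,w^N$ with independent tokens of law $\mu$. Write $x^j=x(w^j)$ and $\bar\mu=(\mu,\dots,\mu)$. By the law of large numbers, for each $N$ and all large $L$ some realization satisfies
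$$d(w^i,w^j)\ge\kappa L,\qquad|\langle x^i-\bar\mu,\,x^j-\bar\mu\rangle|\le rL\qquad(0\le i<j\le N).\tag{5}$$
Give mass $\eta<r$ to $w^0$, and mass $(1-\eta)/N$ to each other $w^j$. Let $Y$ be as in B.3, and write $\rho_j=\rho_{w^j}(Y)$ and $z^j=x^j-m(Y)$. Since $\langle x^j,z^j\rangle=\sum_i\rho_i\,d(w^i,w^j)$,
$$|z^j|^2\ge(1-\rho_j)^2\kappa^2L.\tag{6}$$
Let $T$ be the first time that $\rho_0=r$. Then $Q(w^0)\le\mathbb P(T<\infty)$.

**Step 2: drifts before $T$.** Put $\rho_*=\max_{j\ge1}\rho_j$. There are three cases.

- If $\rho_*\le r$, then (5) gives $|m-\bar\mu|^2\le2L\sum_{j\ge0}\rho_j^2+rL\le3rL$. Hence $\sum_\ell F_0(v,m_\ell)\le\sum_\ell F_\gamma(v,m_\ell)\le-\lambda L$.
- If $\rho_*\ge1-r$, each $m_\ell$ is within $\sqrt2r$ of a vertex, so $|b_\ell-m_\ell|\le\sqrt2(c+1)r$. By (6), the drift of $\log\rho_0$ is at most $2(c+1)rL-\kappa^2L/8\le-\lambda L$.
- If $r<\rho_*<1-r$, the drift of $\log\rho_0$ is at most $\langle z^0,b-m\rangle\le2L$.

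Let $\Theta$ be $L$ times the total time spent in the third case. Take $k=\alpha(\varphi)+1\ge2$. By Lemma 6, the process $\sum_j\rho_j^k\in[0,1]$ has drift at least $\sum_j\rho_j^k|z^j|^2$. By (6), this is at least $r^{k+2}\kappa^2L$ in the third case. Therefore
$$\mathbb E\Theta\le r^{-k-2}\kappa^{-2},$$
uniformly in $N$ and $L$.

**Step 3: bounding $\mathbb P(T<\infty)$.** Let $\sigma$ be the first time that $\rho_*\ge r$, and fix $t>0$. Three events cover $\{T<\infty\}$.

*The event $\{T\le\sigma,\ T<\infty\}$.* Up to $T\wedge\sigma$, the process $\rho_0^\gamma$ is a supermartingale. The event has probability at most $(\eta/r)^\gamma$.

*The event $\{\sigma\le t/L\}$.* By Lemma 6, the drift of $\rho_j^2$ is at most $6L\rho_j^2$. So $e^{-6Ls}\sum_{j\ge1}\rho_j^2$ is a supermartingale that starts below $1/N$. The event has probability at most $e^{6t}/(Nr^2)$.

*The event $\{t/L<T<\infty\}$.* Let $M=\int\langle z^0,dB\rangle$, so that $\langle M\rangle_s\le2Ls$. On this event, Step 2 gives
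$$0<\log(r/\eta)\le-\lambda LT+(2+\lambda)\Theta+M_T .$$
Thus either $(2+\lambda)\Theta\ge\lambda t/2$ or $M_T\ge\lambda LT/2$. The first alternative has probability at most $C'/t$ by Markov's inequality, with $C'$ independent of $N$, $L$ and $\eta$. In the second, the martingale $\exp(\frac\lambda4M-\frac{\lambda^2}{32}\langle M\rangle)$ reaches $e^{\lambda^2t/16}$. This has probability at most $e^{-\lambda^2t/16}$.

Altogether,
$$Q(w^0)\le(\eta/r)^\gamma+\frac{e^{6t}}{Nr^2}+\frac{C'}t+e^{-\lambda^2t/16}.$$
Given $\eta$, choose $t$, then $N$, then $L$ large enough that $Q(w^0)\le2(\eta/r)^\gamma$. Since $r$ does not depend on $\eta$ and $\gamma>\beta$, the ratio $Q(w^0)/\eta^\beta$ tends to zero as $\eta\to0$. ∎

### B.5 Proof of Theorem 3

Write $x=x(w)$, $z=x-m(Y)$, $A=2c-1$ and $\Lambda=\frac2A\log\frac1{\nu(w)}$.

**Step 1: the comparison process.** Let $P^*$ be the law of
$$dY=\big(x+(c-1)z\big)\,ds+dB.$$
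It does not depend on the grid. Put $f(s)=\mathbb E^*|z_s|^2$ and $I=\int_0^Sf(s)\,ds$. The drift equals $m+cz$, so by Lemma 6 the drift of $\log\rho_w$ is $\frac A2|z|^2$. Since $\log\rho_w$ starts at $\log\nu(w)$ and is never positive,
$$I\le\Lambda.\tag{7}$$

**Step 2: the comparison process decodes to $w$.** For any $w'$, the signs of the coordinates of $z$ give $\langle x(w')-x,z\rangle\le0$. Writing $d=d(w,w')$, we obtain
$$\frac{\rho_{w'}}{\rho_w}(Y_S)\le\exp\big((\Gamma-S)d+\langle x(w')-x,B_S\rangle\big).$$
The Gaussian term has variance $2dS$. Hence $\mathbb E^*\sqrt{\rho_{w'}/\rho_w}\le\xi^d$, where $\xi=e^{\Gamma/2-S/4}=\varepsilon^2/(12cL^2V)$. Summing over $w'\ne w$,
$$\mathbb E^*\sqrt{1-\rho_w(Y_S)}\le(1+V\xi)^L-1\le2LV\xi .$$
Given $Y_S$, the final draw differs from $w$ with probability at most
$$\min\{1,\sqrt2cL(1-\rho_w)\}\le\tfrac32cL\sqrt{1-\rho_w}.$$
Its failure probability under $P^*$ is therefore $\delta\le3cL^2V\xi=\varepsilon^2/4$.

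**Step 3: the cost of one step.** Fix a position $\ell$ and an interval $[s_k,s_{k+1})$. Write
$$v=w_\ell,\qquad q=(\bar b_s)_\ell,\qquad\zeta=e_v-q,\qquad\Sigma=\operatorname{diag}(q)-qq^\top.$$
Lemma 6 with $L=1$ and $\gamma=1$ gives, under $P^*$,
$$dq=\Sigma\big[(\zeta+(c-1)z_\ell)\,ds+dB_\ell\big].$$
Since $|\zeta|^2\ge2\sum_{u\ne v}q_u^2$,
$$\|\Sigma\|_F^2=\sum_uq_u^2|e_u-q|^2\le|\zeta|^2+2\sum_{u\ne v}q_u^2\le2|\zeta|^2 .$$
Using $\Sigma\succeq0$ and $|z_\ell|\le\sqrt2$, the drift of $|\zeta|^2$ is
$$-2\zeta^\top\Sigma\zeta-2(c-1)\zeta^\top\Sigma z_\ell+\|\Sigma\|_F^2\le\big(4(c-1)+2\big)|\zeta|^2=2A|\zeta|^2 .$$
At time $s_k$ we have $|\zeta|\le c|z_\ell|$. For $\psi(t)=\log(1+e^t)$, all steps are at most $\varepsilon$. Grönwall's inequality and summation over $\ell$ give
$$\mathbb E^*|x-\bar b_s|^2\le c^2e^{2A\varepsilon}f(s_k).\tag{8}$$
For greedy decoding, $\bar b$ is constant on each interval, so (8) holds for steps of any size.

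Put $R=\sum_{k<n}h_kf(s_k)$. By (3), (8) and Minkowski's inequality,
$$\mathrm{KL}(P^*\Vert P^{\bar b})\le\tfrac12\big(ce^{A\varepsilon}\sqrt R+(c-1)\sqrt I\big)^2.\tag{9}$$

**Step 4: averaging over the shift.** Both choices of $\psi$ satisfy $\psi(t)\le e^t$ and $\psi'(t+r)\le e^r\psi'(t)$ for $r\ge0$. Hence $h_0\le\varepsilon/(AL)$, and the step that starts at $\psi(t_j)$ has length at most $\varepsilon e^\varepsilon\psi'(t_j)$. Also
$$f(0)\le2L(1-\nu(w))^2\le AL\Lambda.$$
The points $t_j$ are uniform on consecutive intervals of length $\varepsilon$. Therefore
$$\mathbb E_UR\le\varepsilon\Lambda+e^\varepsilon\int_{\{\psi<S\}}f(\psi(t))\,\psi'(t)\,dt=\varepsilon\Lambda+e^\varepsilon I\le e^{2\varepsilon}\Lambda .$$
The right side of (9) is concave and increasing in $R$. With (7), this gives
$$\mathbb E_U\,\mathrm{KL}(P^*\Vert P^{\bar b})\le\tfrac12e^{2(A+1)\varepsilon}A^2\Lambda=e^{4c\varepsilon}A\log\frac1{\nu(w)}.\tag{10}$$

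**Step 5: conclusion.** Append the same final draw to both processes, and apply data processing to the event that it equals $w$. With $H$ the binary entropy,
$$\mathrm{KL}(P^*\Vert P^{\bar b})\ge(1-\delta)\log\frac1{Q_{\mathcal G}(w)}-H(\delta).\tag{11}$$
Since $\delta\le\varepsilon^2/4\le1/16$, we have $H(\delta)\le\delta\log(e/\delta)\le\sqrt\delta\le\varepsilon/2$ and $(1-\delta)^{-1}\le\min\{2,e^\varepsilon\}$. Combining (10) and (11) proves (2).

For $\psi(t)=\log(1+e^t)$, only indices with $t_j<S$ are used, so $K\le4+\varepsilon^{-1}(S+\log(AL/\varepsilon))$. For $\psi(t)=e^t$, only indices with $t_j<\log S$ are used, which gives the greedy count. ∎

### B.6 Proof of Theorem 4

Let $J$ be the largest integer with $(4^J-1)/3\le L$, so that $4^J\ge3L/4$. Form blocks of lengths $4^j$ for $0\le j<J$, and make any remaining positions deterministic. Independently for each block, let all its tokens equal $2$ with probability $1/(1+e)$, and let all of them equal $1$ otherwise.

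Let $w$ have token $2$ in every block. It is $1$-accessible, and $\nu(w)=(1+e)^{-J}$. Under the sampler, the blocks evolve independently.

Put $r=2^{J/(2K)-1}$. If $r<1$, the claimed exponent is negative and there is nothing to prove. Otherwise, call block $j$ *hit* if $4^js_k\in[1/r,r]$ for some $k$. Each grid point hits at most $\log_2r+1=J/(2K)$ blocks, so at least $J/2$ blocks are not hit.

Consider a block that is not hit, and rescale time by $t=4^js$. Until greedy decoding first selects token $2$, the log-odds of that token equal $-1-t+\sqrt2W_t$, where $W$ is a standard Brownian motion. The block can output token $2$ only if this process is nonnegative at a grid point. By the exponential maximal inequality, this has probability at most
$$\mathbb P\Big(\sup_{t\le1/r}\sqrt2W_t\ge1\Big)+\mathbb P\big(\exists\,t\ge r:\ \sqrt2W_t\ge t\big)\le2e^{-r/4}.$$
Therefore $Q_{\mathcal G}(w)\le(2e^{-r/4})^{J/2}$, a bound that is trivial if $2e^{-r/4}>1$. It follows that
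$$\frac{\log Q_{\mathcal G}(w)}{\log\nu(w)}\ge\frac{r/4-\log2}{2\log(1+e)}\ge\frac{(3L/4)^{1/(4K)}}{16\log(1+e)}-1\ge\frac{L^{1/(4K)}}{23}-1.\qquad∎$$

### B.7 Proof of Proposition 5

Repeat Steps 3–5 of B.5 with the comparison drift $x$, and with $f(s)=\mathbb E|x-\hat m(s,sx+B_s)|^2$. Lemma 7 holds with $\hat m$ in place of $m$.

The term involving $z_\ell$ in Step 3 disappears, so (8) holds with the factor $c^2e^{2\varepsilon}$. Thus $\mathrm{KL}\le\frac12c^2e^{2\varepsilon}R$. Since $f(0)\le2L$, Step 4 gives $\mathbb E_UR\le2\varepsilon+2e^\varepsilon\mathcal L(w)$. The claim follows from (11) and $H(\delta)\le\log2$. ∎
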